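# A SHORT PROOF OF THE ACCURACY THRESHOLDS FOR ENTROPY-REGULARIZED BINARY GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate equilibria of entropy-regularized binary games can be found in polynomial time above an explicit tolerance, and finding them below it is PPAD-complete (Anonymous, 2026). We give a short proof of this classification, with all of its quantitative and structural guarantees. The reduction replaces each node of a Boolean circuit by one directed path of players. Only two coefficients occur on the path, and their geometric mean along it equals the prescribed interaction strength, so the spectral radius is correct by construction. A single construction, using only rational arithmetic, covers both error measures and the whole range of interaction strengths. It also lowers the degree of the hard games from six to four.

## 1 INTRODUCTION

An entropy bonus gives each player a unique best response, but making all responses consistent can still be hard. For two-action games, Anonymous (2026) located the accuracy at which this happens. We call that paper *the source*. Its lower bound combines feedback gadgets, two constructions for different interaction strengths, a numerically computed signal level, and a final correction of the spectral radius. We prove the same theorems without these four components.

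**Model and Accuracy.** Player $i$ chooses an action in $\{-1,1\}$ with mean $x_i$. For a rational matrix $A$ and vector $b$, put

$$F(x)=\tanh(Ax+b),\qquad \kappa=\rho(|A|),\qquad R=\max_i\Big(|b_i|+\sum_j|A_{ij}|\Big). \tag{1}$$

Both $\tanh$ and $|\cdot|$ act entrywise, and $\rho$ is the spectral radius. We call $\kappa$ the *gain* and $h_i=(Ax+b)_i$ the *field* of player $i$. Fields on the cube $[-1,1]^n$ have magnitude at most $R$.

We compare a scalar strategy $x$ with a field $h$ through one of two losses:

$$L(x,h)=\begin{cases}|x-\tanh h|,&\text{residual},\\ d(x,\tanh h)=\Phi(x)-xh+\log\cosh h,&\text{KL}.\end{cases} \tag{2}$$

Here $d(x,y)$ is the Kullback–Leibler divergence between the distributions on $\{-1,1\}$ with means $x$ and $y$. The function $\Phi(x)=\frac{1+x}{2}\log(1+x)+\frac{1-x}{2}\log(1-x)$ is even and increases on $[0,1]$.

A *$g$-solution* is a point of the cube with $L(x_i,h_i)\le g$ for every $i$. It is *certified* if it comes with a finite-precision verification of this bound (Section 3.1).

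When $A$ has zero diagonal, a rationality $\lambda>0$ defines a polymatrix game. At the action profile $\sigma$, player $i$ receives

$$u_i(\sigma)=\sigma_i(A\sigma+b)_i/\lambda, \tag{3}$$

where the bias term is assigned to any edge at $i$. These payoffs lie in $[-1,1]$ if $\lambda\ge R$. Adding $1/\lambda$ times the entropy $\log2-\Phi(x_i)$ to the expected payoff gives $[\log(2\cosh h_i)-d(x_i,\tanh h_i)]/\lambda$. Hence $F$ is the regularized best-response map, and a player's *regularized gap*, its largest possible improvement, is its KL loss divided by $\lambda$.

### 1.1 Contributions and Main Results

For either loss and $a\ge0$, define the *barrier*

$$\mathfrak H(a)=\max\{L(z,az):0\le z\le\tanh(az)\}. \tag{4}$$

For $a\le1$, only $z=0$ is feasible and $\mathfrak H(a)=0$. For $a>1$, the feasible interval ends at the positive root of $z=\tanh(az)$. Thus $\mathfrak H$ is the source's $\mathfrak B$ for the residual and its $\mathfrak G$ for KL. Our three results carry the same numbers as their counterparts there.

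**Theorem 1.1 (Upper Bounds).** *There is a deterministic algorithm that, given rational $A,b$ and $g,\delta>0$ with $g\ge\mathfrak H(\kappa)+\delta$, returns a certified $g$-solution. Its running time is polynomial in the input length and $1/\delta$:*

*(a) for the residual, with no restriction on $\kappa$;*

*(b) for KL, when $\kappa\le K_0$ for a fixed $K_0$.*

The lower bound starts from the PPAD-complete problem Pure-Circuit, recalled in Section 4.1.

**Theorem 1.2 (Hardness at Exact Gain).** *Fix $K_0>1$ and, for the residual, a rational $0<\bar g<2/3$. Call these constants the caps. Let $K,g,\Delta$ be rational, with*

$$1<K\le K_0,\qquad \Delta>0,\qquad 0<g\le\mathfrak H(K)-\Delta,$$

*and assume also $g\le\bar g$ for the residual. From a Pure-Circuit instance with $N$ nodes, one can construct rational $A,b$ such that:*

*(a) thresholding any $g$-solution gives a solution of the circuit;*

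*(b) $A$ has zero diagonal, $|A|$ is irreducible, and $\rho(|A|)=K$;*

*(c) there are $O(N(1+\Delta^{-1})\log(2+\Delta^{-1}))$ players, each with at most four in- and out-neighbors in total;*

*(d) $R\le\lambda_0$ for a rational $\lambda_0$ depending only on the caps, so the game (3) with rationality $\lambda_0$ has payoffs in $[-1,1]$.*

*The construction takes time polynomial in $N$, $1/\Delta$, and the encoding lengths of the parameters. For both losses and all rational $A,b$ and $g>0$, finding a certified $g$-solution is in PPAD. The problem is therefore PPAD-complete in the above regime when $\Delta$ is at least inverse polynomial in $N$.*

The source has six neighbors in (c). Near gain one, we also recover its explicit rationality.

**Corollary 1.3 (Rationality Four).** *For $1<K\le101/100$ and both losses, Theorem 1.2 holds with $\lambda_0=4$ and without the cap $\bar g$. The threshold for the regularized gap is then $\mathfrak G(K)/4$, and $\mathfrak G(1+\eta)/4=(1+o(1))\,\eta^3/18$ as $\eta\downarrow0$.*

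Table 1 shows where the proof becomes simpler.

*Table 1: The two proofs compared. Numbers in the middle column refer to the source.*

| Task | Source | This paper |
|---|---|---|
| Set a gate's sign | Two-player latches and forcing estimates (Lemmas 4.1, C.5) | One player |
| Make NOR robust | Capture intervals near gain one, amplifier latches elsewhere (Lemmas C.2–C.4, D.2–D.4) | One doubling lemma |
| Find the signal level | Certified approximation of a maximizer (Lemmas A.3, C.4, D.1) | Never computed |
| Reach gain exactly $K$ | Spectral bound, added players, perturbation budget (Theorem D.5, Lemma E.1) | The identity $Ca^k=K^{k+1}$ |
| Control the algorithm's error | Closed form for $\mathfrak B$, endpoint inequality for KL (Lemmas A.1, A.2) | A crude gain bound, rounding toward zero |
| Prove PPAD membership | Triangulation of the cube (Proposition G.1) | Interpolation in one variable |

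### 1.2 Related Work

The source contains the only earlier proof of these theorems that we know, and we keep several of its ideas. The barrier, the clipped response, the weighted-norm contraction, and the realization (3) are taken from it. Our algorithm is essentially its algorithm, with a shorter error analysis.

On the hardness side, the source introduced the sign-preserving relay and used long relay chains to offset large coefficients. It also amplified NOR inputs beyond $1/3$ at gains away from one, and it obtained irreducibility from a cycle. What we add is a gradual amplifier that works uniformly down to gain one, together with identical paths that have exactly the required gain. We prove every borrowed fact that we use.

Logit equilibrium is due to McKelvey and Palfrey (1995), and the identity between regularized gap and KL is standard (Blondel et al., 2020). Wang (2026) gives a spectral condition for uniqueness and convergence of logit responses. Our matrix arguments are textbook Perron–Frobenius theory (Berman and Plemmons, 1994). Amplification along a chain is a familiar device in equilibrium reductions; Hajiaghayi and Mahdavi (2026) give a recent example for Cournot markets.

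We import two results about PPAD (Papadimitriou, 1994): hardness of Pure-Circuit (Deligkas et al., 2024) and membership of approximate Brouwer problems (Etessami and Yannakakis, 2010). The source relies on the same two.

### 1.3 Proof Roadmap

1. **Scalar Estimates (Section 2).** At tolerances below $\mathfrak H(a)$, a player with coefficient $a$ preserves some signal level $P$. A player with a large constant coefficient doubles every signal above $P$, up to a level beyond $1/3$.

2. **Algorithm (Section 3).** Limiting the slope of $\tanh$ gives a contraction, at a cost bounded by the barrier.

3. **Hardness (Section 4).** Each circuit node becomes a path of preserving and doubling players. The gain is the geometric mean of the coefficients on this path, and we make that mean equal to $K$.

## 2 SCALAR ESTIMATES FOR PRESERVATION AND AMPLIFICATION

Both losses satisfy $L(-x,-h)=L(x,h)$, so it is enough to study strategies that fall below their target. Define the *shortfall* $D(x,h)$ to be $L(x,h)$ if $x\le\tanh h$, and zero otherwise. It is continuous, and for $-1<x<\tanh h$,

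$$(\partial_xD,\partial_hD)=\begin{cases}(-1,\ \operatorname{sech}^2h),&\text{residual},\\ (\operatorname{artanh}x-h,\ \tanh h-x),&\text{KL}.\end{cases} \tag{5}$$

Hence $D$ is nonincreasing in $x$ and nondecreasing in $h$, and it is $1$-Lipschitz in $h$ when $x\ge0$. Since $\mathfrak H(a)=\max_{0\le z\le1}D(z,az)$, we obtain

$$0\le\mathfrak H(a')-\mathfrak H(a)\le a'-a\qquad(0\le a\le a'). \tag{6}$$

Fix a tolerance $g$. We say that a field $h$ *forces* a level $p$ if $h'\ge h$ and $L(x,h')\le g$ together imply $x\ge p$. For $x<p$ and $h'\ge h$, monotonicity gives $L(x,h')\ge D(x,h')\ge D(p,h)$. Therefore

$$D(p,h)>g\quad\Longrightarrow\quad h\text{ forces }p. \tag{7}$$

The first lemma finds a level that survives every permitted error, and it bounds the errors in terms of that level.

**Lemma 2.1 (Preservation).** *Let $a>1$ and $0<g<\mathfrak H(a)$, and let $P$ attain the maximum in (4). Then:*

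*(i) the field $aP$ forces $P$;*

*(ii) $\mathfrak H(a)\le(a-1)P$;*

*(iii) $L(x,h)\le g$ implies $|x-\tanh h|\le(a-1)P$.*

*Proof.* We have $D(P,aP)=\mathfrak H(a)>g$, so (i) follows from (7). Since $\tanh P\le P$, we have $D(P,P)=0$, and the Lipschitz bound in $h$ gives (ii). For the residual, (ii) implies (iii).

For KL, (5) gives

$$g<D(P,aP)\le\int_P^{aP}(h-P)\,dh=\tfrac12(a-1)^2P^2.$$

Now (iii) follows from Pinsker's inequality, which here reads

$$d(x,y)=\int_x^y\frac{u-x}{1-u^2}\,du\ge\tfrac12(y-x)^2. \tag{8}$$

□

The level $P$ tends to zero as $a\downarrow1$. By (iii), the errors shrink at least as fast. A bounded coefficient can therefore double the signal, however close $a$ is to one.

**Lemma 2.2 (Amplification).** *There are rational constants $\mu>0$, $\alpha=\frac13+6\mu<1$, and $C_0\ge K_0$, depending only on the caps, with the following property. Let $a,g,P$ be as in Lemma 2.1, with $a\le K_0$ and, for the residual, $g\le\bar g$. Then:*

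*(i) $C_0\mu\ge aP$;*

*(ii) for every $p\ge P$, the field $C_0p$ forces $\min\{2p,\alpha\}$.*

*Proof.* For the residual, choose a rational $\alpha\in(1/3,1-\bar g)$. Then $D(\alpha,h)\to1-\alpha>\bar g$ as $h\to\infty$. For KL, choose $\alpha=1/2$. Then $D(\alpha,h)\to\infty$ by (2), while $g<K_0$ by (6). In both cases, (7) supplies a constant $h_0\ge1$, depending only on the caps, that forces $\alpha$.

Put $\beta=2(K_0+1)$, and take an integer $C_0\ge\max\{K_0/\mu,\ \beta h_0\}$. Part (i) holds because $P\le1$.

For (ii), if $\beta p\ge1$, then $C_0p\ge h_0$ forces $\alpha$. If $\beta p<1$, use $\tanh t\ge t/2$ on $[0,1]$. By Lemma 2.1(iii), a strategy $x$ with loss at most $g$ at a field of at least $C_0p$ satisfies

$$x\ge\tanh(\beta p)-(a-1)P\ge(K_0+1)p-(K_0-1)p=2p.$$

□

## 3 ALGORITHMS ABOVE THE BARRIER

We first fix the output format and give a rounding rule. The same rule serves the algorithm and the membership proof.

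### 3.1 Certified Answers and Rounding

We adopt the source's convention. Let $s=\min\{1,g\}$, or $s=\min\{1,g,\delta\}$ when a margin $\delta$ is supplied. Let $\epsilon$ be the largest power of two not exceeding $s/[64(1+R)^2]$.

Fix a polynomial-time evaluator that encloses the largest loss of a rational profile in an interval of width at most $2^{-\nu}$. Standard evaluation of $\exp$ and $\log$ provides one (Ko, 1991). Large fields cause no difficulty, because $\tanh|h|$ and $\log\cosh h-|h|$ are elementary functions of $e^{-2|h|}$ that are smooth on $[0,1]$.

A *certified $g$-solution* is a point of $[-1,1]^n\cap\epsilon\mathbb Z^n$, together with a precision $1\le\nu\le\lceil\log_2(16/s)\rceil$ at which the upper endpoint of this interval is at most $g$. Such a point is a $g$-solution. Conversely, every grid point whose losses are at most $g-s/16$ is certified at the highest allowed precision.

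**Lemma 3.1 (Rounding Toward Zero).** *Let $x\in[-1,1]^n$ be rational, and put $h=Ax+b$. Suppose that some $z\in[-1,1]^n$ satisfies $\|x-z\|_\infty\le\epsilon$ and $L(z_i,h_i)\le g-s/2$ for all $i$. Then a certified $g$-solution can be computed from $x$ in polynomial time.*

*Proof.* Set $x_i'=\operatorname{sgn}(x_i)\,\epsilon\max\{0,\lfloor|x_i|/\epsilon\rfloor-1\}$. Then

$$|x_i'|\le|z_i|,\qquad|x_i'-x_i|\le2\epsilon,\qquad|x_i'-z_i|\le3\epsilon.$$

The first inequality gives $\Phi(x_i')\le\Phi(z_i)$. By (2), replacing $z_i$ with $x_i'$ therefore raises either loss by at most $3(1+R)\epsilon$. Replacing $h$ with $Ax'+b$ moves each field by at most $2R\epsilon$. This adds at most $4R\epsilon$, since $|\partial_hL|\le2$. Every loss at $x'$ is thus at most $g-s/2+7s/64<g-s/16$. □

### 3.2 The Contraction

It remains to find a point that meets the hypothesis of Lemma 3.1.

*Proof of Theorem 1.1.* We first obtain a running time polynomial in the input length, $1/s$, and $\kappa$. Note that $s=\min\{1,\delta\}$, since $g\ge\delta$.

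*Weights.* Try $q=1+js/4$ for $j=1,2,\dots$, until the system $(I-|A|/q)v=\mathbf 1$ is nonsingular and its solution satisfies $v\ge\mathbf 1$. The series $v=\sum_{t\ge0}(|A|/q)^t\mathbf 1$ shows that every $q>\kappa$ passes this test. We therefore stop with

$$q\le\max\{1,\kappa\}+s/4,\qquad|A|v\le qv.$$

Gaussian elimination gives $v$ with polynomial bit length. Put $V=\max_iv_i$ and $\|x\|_v=\max_i|x_i|/v_i$, so that $\|x\|_v\le\|x\|_\infty\le V\|x\|_v$.

*Clipping.* Let $a=q+s/4$, and define

$$\chi(h)=\operatorname{sgn}(h)\min\{|h|/a,\ \tanh|h|\},\qquad S(x)=\chi(Ax+b).$$

On $[0,\infty)$, the odd function $\chi$ is concave and increasing, with initial slope $1/a$. It is therefore $1/a$-Lipschitz, and $S$ contracts $\|\cdot\|_v$ by the factor $\theta=q/a$.

For $h\ge0$, either $\chi(h)=\tanh h$, or $\chi(h)=h/a$ is feasible in (4). By symmetry and (6), every real $h$ satisfies

$$L(\chi(h),h)\le\mathfrak H(a)\le\mathfrak H(\kappa)+s/2\le g-s/2. \tag{9}$$

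*Iteration.* Put $\zeta=\epsilon(1-\theta)/(4V)$ and $x^0=0$. Let $x^{t+1}$ be a dyadic point of the cube within $\zeta$ of $S(x^t)$ in max norm, with $O(\log(1/\zeta))$ bits per coordinate. The defects $e_t=\|x^t-S(x^t)\|_v$ satisfy $e_0\le1$ and

$$e_{t+1}\le\zeta+\theta\|x^t-x^{t+1}\|_v\le\theta e_t+2\zeta.$$

Thus $e_t\le\theta^t+\epsilon/(2V)$. Since $1/(1-\theta)=4a/s$, any $t\ge(4a/s)\log(2V/\epsilon)$ gives $\|x^t-S(x^t)\|_\infty\le\epsilon$. By (9), Lemma 3.1 applies with $z=S(x^t)$. This proves (b).

*Unbounded gain.* For the residual, the zero vector is certified if $g\ge1+s/2$, and we return it. Otherwise,

$$\tanh(\kappa s/4)-s/4\le\mathfrak B(\kappa)\le g-s<1-s/2.$$

Since $\tanh t\ge1-1/(1+t)$ for $t\ge0$, this gives $\kappa<16/s^2$. The running time above is then polynomial in the input length and $1/\delta$, which proves (a). □

## 4 HARDNESS BELOW THE BARRIER

We express the circuit through affine sign tests and then pass each test through a copy of one path. Throughout, $K,g,\Delta$ are as in Theorem 1.2, and $\mu,\alpha,C_0$ come from Lemma 2.2.

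### 4.1 Pure-Circuit as a System of Sign Tests

A Pure-Circuit instance has nodes $1,\dots,N$, each the output of exactly one gate. The nodes of a gate are distinct. A solution assigns $0$, $1$, or $\bot$ to every node, where $0$ and $1$ are called *pure*, subject to these rules:

- **NOT** has one input and one output. If the input is pure, the output is its negation.
- **NOR** has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- **PURIFY** has one input and two outputs. At least one output is pure. If the input is pure, both outputs equal it.

Finding a solution is PPAD-complete, even if each node is the input of exactly one gate (Deligkas et al., 2024, Corollary 2.3). We always mean this restricted version.

We decode $y\in[-1,1]^N$ by giving node $i$ the value $1$ if $y_i\ge\alpha$, the value $0$ if $y_i\le-\alpha$, and $\bot$ otherwise.

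**Lemma 4.1 (Sign Tests).** *From a circuit one can compute, in polynomial time, a rational $N\times N$ matrix $W$ and a rational vector $w$ such that:*

*(i) $|W|$ is irreducible, $|W|\mathbf 1=\mathbf 1$, and $\|w\|_\infty\le1/3$;*

*(ii) each row and each column of $W$ has at most three nonzero entries;*

*(iii) a vector $y\in[-1,1]^N$ decodes to a circuit solution if, for all $i$,*

$$(Wy+w)_i\ge\mu\ \Rightarrow\ y_i\ge\alpha,\qquad(Wy+w)_i\le-\mu\ \Rightarrow\ y_i\le-\alpha. \tag{10}$$

*Proof.* Give each node an affine form determined by the gate that outputs it. Writing $j,j'$ for inputs and $i,i'$ for outputs, set

$$\begin{aligned}
\text{NOT:}&\quad f_i=-y_j,\\
\text{NOR:}&\quad f_i=-\tfrac12(y_j+y_{j'})-\tfrac13,\\
\text{PURIFY:}&\quad f_i=y_j+\tfrac13,\qquad f_{i'}=y_j-\tfrac13.
\end{aligned}$$

With indices modulo $N$, define

$$(Wy+w)_i=\frac{f_i(y)\pm\mu y_{i+1}}{1+\mu}.$$

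The sign is that of the coefficient of $y_{i+1}$ in $f_i$, or plus if that coefficient is zero. No cancellation occurs, so the absolute row sums equal one, and the added terms form a cycle through all nodes. This proves (i). Each form contains at most two variables, and each variable appears in at most two forms, which proves (ii).

Now assume (10). If $f_i\ge3\mu$, then $(Wy+w)_i\ge2\mu/(1+\mu)\ge\mu$, so node $i$ decodes to $1$. Likewise, it decodes to $0$ if $f_i\le-3\mu$. We check the gates using $\alpha=\frac13+6\mu<1$.

- For NOT, a pure input gives $f_i$ the opposite sign and magnitude at least $\alpha>3\mu$.
- For NOR, two $0$ inputs give $f_i\ge\alpha-\frac13=6\mu$. One input equal to $1$ gives $f_i\le\frac{1-\alpha}{2}-\frac13=-3\mu$, whatever the other input is.
- For PURIFY, a pure input gives both forms its own sign and magnitude at least $6\mu$. For every input, $f_i-f_{i'}=\frac23$, so one form has magnitude at least $\frac13>3\mu$. □

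### 4.2 A Path with Prescribed Geometric Mean

To enforce (10), we must turn an input of size $\mu$ into an output of size $\alpha$. This takes a few coefficients $C$ larger than $K$. We balance each of them by $k$ coefficients $a$ slightly smaller than $K$.

**Lemma 4.2 (Balanced Path).** *One can compute positive rationals $c_1,\dots,c_T\le KC_0$, with $2\le T=O((1+\Delta^{-1})\log(2+\Delta^{-1}))$, such that:*

*(i) $c_1c_2\cdots c_T=K^T$;*

*(ii) if $z_0\in\mathbb R$ and $z_1,\dots,z_T\in[-1,1]$ satisfy $L(z_t,c_tz_{t-1})\le g$ for $1\le t\le T$, then $z_0\ge\mu$ implies $z_T\ge\alpha$, and $z_0\le-\mu$ implies $z_T\le-\alpha$.*

*The running time is polynomial in $1/\Delta$ and the encoding lengths of $K$ and $\Delta$.*

*Proof.* Put $a=K-\Delta/2$. By (6), $\Delta<\mathfrak H(K)\le K-1$, so $a>1$. Also by (6), $\mathfrak H(a)\ge g+\Delta/2$. Lemmas 2.1 and 2.2 therefore apply, and Lemma 2.1(ii) gives $P\ge\Delta/(2K)$. Set $m=\lceil\log_2(2K/\Delta)\rceil$, so that $2^mP\ge1$.

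Let $k$ be the least positive integer for which $C=K(K/a)^k$ is at least $C_0$. Since $K\le C_0$, minimality gives $C\le(K/a)C_0\le KC_0$. Since $\log(K/a)\ge\Delta/(2K)$, we have $k=O(1+\Delta^{-1})$. Define

$$(c_1,\dots,c_T)=\big(C,\ \underbrace{a,\dots,a}_{k(m+1)},\ \underbrace{C,\dots,C}_{m}\big),\qquad T=(k+1)(m+1). \tag{11}$$

The bounds on length and running time follow. Because $Ca^k=K^{k+1}$, the product of the coefficients is $(Ca^k)^{m+1}=K^T$. This proves (i).

For (ii), suppose $z_0\ge\mu$. By Lemma 2.2(i), the first field is at least $aP$, so $z_1\ge P$. Every coefficient is at least $a$, so Lemma 2.1(i) gives $z_t\ge P$ for all $t\ge1$. In each of the last $m$ steps, Lemma 2.2(ii) with $p=z_{t-1}$ gives $z_t\ge\min\{2z_{t-1},\alpha\}$. Hence $z_T\ge\min\{2^mP,\alpha\}=\alpha$. The negative case follows by symmetry. □

The level $P$ appears only in the analysis. The sequence (11) is computed from $K$, $\Delta$, and the constant $C_0$ alone.

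### 4.3 Assembling the Game

Every node receives the same path, and the rows of $|W|$ sum to one. These two facts determine the gain.

*Proof of Theorem 1.2.* Create a player $(i,t)$ for each node $i$ and each $1\le t\le T$. Write $y_i=x_{i,T}$, and define $A,b$ through the fields

$$h_{i,1}=c_1(Wy+w)_i,\qquad h_{i,t}=c_t\,x_{i,t-1}\quad(2\le t\le T). \tag{12}$$

This takes polynomial time.

*(a)* Given a $g$-solution, apply Lemma 4.2(ii) with $z_0=(Wy+w)_i$ and $z_t=x_{i,t}$. This yields (10), so $y$ decodes to a circuit solution.

*(b)* The diagonal vanishes because $T\ge2$. The graph of $|A|$ arises from the strongly connected graph of $|W|$ by expanding each vertex into a directed path, so it is strongly connected.

Put $v_{i,t}=c_1\cdots c_t/K^t$. Lemma 4.2(i) gives $v_{i,T}=1$. Using $|W|\mathbf 1=\mathbf 1$, we obtain

$$(|A|v)_{i,1}=c_1=Kv_{i,1},\qquad(|A|v)_{i,t}=c_tv_{i,t-1}=Kv_{i,t}\quad(t\ge2).$$

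Thus $\operatorname{diag}(v)^{-1}|A|\operatorname{diag}(v)$ is nonnegative with all row sums equal to $K$. Hence $\rho(|A|)=K$.

*(c)* There are $NT$ players. An interior player of a path has two neighbors. An endpoint has one neighbor on its path and at most three through $W$.

*(d)* By (12) and the bounds in Lemmas 4.1 and 4.2,

$$R\le\tfrac43\max_tc_t\le\tfrac43KC_0. \tag{13}$$

Any fixed rational $\lambda_0\ge\frac43K_0C_0$ therefore works.

Membership in PPAD is Proposition B.1. □

## 5 CONCLUSION

The lower bound rests on a difference between what the signal needs and what the gain measures. A signal survives as long as each coefficient on its path is at least $a$. The gain records only the geometric mean of those coefficients, so a long path has room for the few large ones that Boolean gates require.

The residual cap is used only to choose $\alpha$ between $1/3$ and $1-\bar g$ in Lemma 2.2. Our proof does not settle the cases that the source leaves open: residual tolerances $2/3\le g<\mathfrak B(K)$, and margins that are zero or smaller than every inverse polynomial.

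## Reproducibility Statement

Sections 2–4 and Appendix B prove Theorems 1.1 and 1.2, and Appendix A proves Corollary 1.3. No statement of the source is used as a premise, and no step relies on a computer calculation.

## AI Use Statement

An AI system developed these arguments and wrote the text. The proofs have not been formally verified.

## A EXPLICIT CONSTANTS NEAR GAIN ONE

The corollary uses the construction of Section 4 unchanged. We only need smaller constants in Lemma 2.2.

*Proof of Corollary 1.3.* For $a>1$, every feasible $z$ in (4) satisfies $az\ge\operatorname{artanh}z\ge z+z^3/3$. Hence

$$z\le\sqrt{3(a-1)}. \tag{14}$$

We claim that, for $K_0=101/100$ and both losses, Lemma 2.2 holds without $\bar g$ and with

$$\alpha=3/4,\qquad\mu=5/72,\qquad C_0=29/10.$$

For part (i), (14) gives $aP\le1.01\sqrt{0.03}<1/5<C_0\mu$.

For part (ii), first let $P\le p\le3/8$. Since $C_0>8/3$, concavity and $\tanh1>0.76$ give

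$$\tanh(C_0p)\ge\tanh(8p/3)\ge\tfrac83\,p\tanh1>2.01\,p.$$

By Lemma 2.1(iii), the error is at most $0.01\,p$, so $C_0p$ forces $2p$. Since $P<3/8$, this includes $p=3/8$, where the forced level is $\alpha$. Every larger field then forces $\alpha$ as well, which proves the claim.

Now (13) gives $R\le\frac43\cdot1.01\cdot2.9<4$. Thus $\lambda_0=4$ is admissible, and the regularized gap is one quarter of the KL loss.

For the asymptotics, put $a=1+\eta$. Uniformly on the range (14),

$$\tanh(az)-z=\eta z-z^3/3+O(\eta^{5/2}).$$

The cubic is largest at $z=\sqrt\eta$, so $\mathfrak B(a)=\frac23\eta^{3/2}(1+O(\eta))$. For $z,y=O(\sqrt\eta)$, the integral in (8) gives $d(z,y)=\frac12(y-z)^2(1+O(\eta))$. Therefore

$$\mathfrak G(a)=\tfrac12\mathfrak B(a)^2(1+O(\eta))=\tfrac29\eta^3(1+O(\eta)).$$

Dividing by four completes the proof. □

## B MEMBERSHIP IN PPAD

We use the following case of Etessami and Yannakakis (2010, Proposition 2.2(2)). Suppose that each instance specifies a map $G$ from a rational cube to itself, with two properties:

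- at rational points, $G$ takes rational values that can be computed exactly in polynomial time;
- $G$ has a Lipschitz constant of polynomial bit length.

Then, given a rational $\xi>0$ in binary, finding a rational point $x$ of the cube with $\|x-G(x)\|_\infty\le\xi$ is in PPAD.

The map $F$ lacks the first property. Its only nonlinearity is scalar, however, so interpolation in one variable suffices.

**Proposition B.1.** *For both losses and all rational $A,b$ and $g>0$, finding a certified $g$-solution is in PPAD.*

*Proof.* Let $\xi=\epsilon/4$, with $\epsilon$ from Section 3.1. For each integer $j$, let $\phi(j\xi)\in[-1,1]$ be the rational approximation to $\tanh(j\xi)$, with error at most $\xi$, returned by a fixed polynomial-time routine. Extend $\phi$ linearly between consecutive multiples of $\xi$.

Adjacent values differ by at most $3\xi$, so $\phi$ is $3$-Lipschitz. Moreover, $|\phi-\tanh|\le2\xi$ everywhere. An exact value of $\phi$ at a rational point needs only two calls to the routine.

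The map $G(x)=\phi(Ax+b)$ therefore sends $[-1,1]^n$ to itself, is exactly computable in polynomial time, and is $3R$-Lipschitz in max norm. Any $x$ with $\|x-G(x)\|_\infty\le\xi$ satisfies $\|x-F(x)\|_\infty\le3\xi<\epsilon$. The point $z=F(x)$ has loss $0\le g-s/2$ at the fields $Ax+b$. Lemma 3.1 thus converts $x$ into a certified $g$-solution in polynomial time. □
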